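# An Elementary Proof that Noise-Robust Neuronal Selectivity Requires Balanced Excitation and Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron tolerates noise in its membrane potential only if none of the patterns it classifies brings it close to threshold. Rubin, Abbott and Sompolinsky used replica theory to show that this excludes weak, unbalanced synapses: with $N$ afferents, every unbalanced solution of a random selectivity task has output robustness $O(1/\sqrt N)$. Here we prove this theorem rigorously in three short steps. We pair patterns from opposite classes, select pairs whose differences have a short sum, and add the corresponding constraints. The proof needs only finite input variance, gives an explicit constant, and has an exponentially small failure probability. Separate arguments show that robustness forces the excitatory and inhibitory inputs to cancel and, for Gaussian inputs, confirm the predicted capacities and optimal excitatory fraction.

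## Introduction

Cortical neurons often receive excitation and inhibition that are individually large and nearly equal. Such a state can arise from the dynamics of a strongly coupled network [2]. Rubin, Abbott and Sompolinsky [1] proposed a computational reason for it. They studied a threshold neuron with sign-constrained synapses that classifies a number of patterns proportional to its number of afferents, $N$. Their theorem states that unbalanced weights can keep the membrane potential only $O(1/\sqrt N)$ away from threshold, so that any solution with robustness of order 1 is balanced.

The derivation in [1] compares terms in the saddle-point equations of a replica free energy with six order parameters. Here we obtain the theorem directly from the inequalities that define the task, using the length estimate from the perceptron convergence theorem [3, 4]. The complete proof is in the first subsection of the Results. We then give two complements, neither of which is needed for that proof. The first measures balance by the cancellation of synaptic inputs. The second identifies the loads at which robust solutions exist.

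## Results

We use the model of [1], with resting potential 0 and threshold 1. An input $x\in\mathbb R^N$ produces the potential $w\cdot x$. A fraction $f$ of the afferents are excitatory ($w_i\ge0$) and the others are inhibitory ($w_i\le0$). The Euclidean norm of the weights obeys $|w|\le\Gamma$ for a fixed $\Gamma>0$.

The patterns $x^1,\dots,x^P$ are independent draws from a distribution with mean $\bar x$ and covariance $C$. We write $\sigma^2=\operatorname{tr}C/N$ for the average variance of an afferent, which is positive and of order 1.

Labels $y^\mu=\pm1$ are assigned independently of the patterns, and we condition on them throughout. As $N\to\infty$, the load $P/N$ tends to $\alpha>0$ and the fraction of 'plus' labels tends to $p\in(0,1)$. The size $n$ of the smaller class therefore satisfies
$$n/N\to\alpha\min(p,1-p)>0 .$$
"With high probability" means with probability tending to 1 in this limit. Constants may depend on the model parameters but not on $N$.

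A *solution* is an admissible weight vector with $w\cdot x^\mu\ge1$ on the 'plus' class and $w\cdot x^\mu<1$ on the 'minus' class. Its *output robustness* is
$$\kappa_{\rm out}=\min_\mu\, y^\mu\,(w\cdot x^\mu-1). \tag{1}$$
As in [1], a solution is *unbalanced* if $|w|=O(1/\sqrt N)$ and *balanced* if $|w|$ is of order 1. Any solution can be scaled down until $\kappa_{\rm out}=0$, so a statement about the robustness of all unbalanced solutions is necessarily an upper bound.

### Unbalanced solutions are not robust

Besides the inequalities of Markov and Cauchy–Schwarz, we need only the binomial tail bound [5]
$$\Pr\big[\mathrm{Bin}(n,\rho)\le(\rho-\delta)n\big]\le e^{-2\delta^2n}\qquad(\delta>0). \tag{2}$$

**Theorem 1.** *With probability at least $1-e^{-n/32}$, every solution satisfies*
$$\kappa_{\rm out}\le\sigma\sqrt{8N/n}\;|w| . \tag{3}$$
*In particular, all unbalanced solutions have $\kappa_{\rm out}=O(1/\sqrt N)$, and all solutions with $\kappa_{\rm out}$ of order 1 are balanced.*

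**Proof.** *Pair.* For $k=1,\dots,n$, let $v^k$ be the $k$th 'plus' pattern minus the $k$th 'minus' pattern. These vectors are independent, each has the same distribution as its negative, and $\mathbb E|v^k|^2=2N\sigma^2$. By (1), every solution obeys
$$w\cdot v^k\ge2\kappa_{\rm out}. \tag{4}$$

*Select.* Go through the pairs in order, and let $s$ be the sum of the vectors kept so far (initially $s=0$). Keep $v^k$ if
$$|v^k|^2\le4N\sigma^2\qquad\text{and}\qquad v^k\cdot s\le0 .$$
The first condition has probability at least $1/2$ by Markov's inequality. By symmetry, both hold with probability at least $1/4$, whatever the earlier vectors were. The number $M$ of vectors kept thus stochastically dominates $\mathrm{Bin}(n,1/4)$. By (2), $M\ge n/8$ with probability at least $1-e^{-n/32}$.

*Add.* Each kept vector increases $|s|^2$ by at most $4N\sigma^2$, so at the end $|s|\le2\sigma\sqrt{NM}$. Adding (4) over the kept pairs gives
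$$2M\kappa_{\rm out}\le w\cdot s\le2\sigma\sqrt{NM}\,|w| .$$
Since $M\ge n/8$, this yields (3). The selection did not involve $w$, so the bound holds for all solutions at once. ∎

The proof allows arbitrary correlations between afferents and any excitatory fraction. It also covers the recurrent networks of [1] in which all neurons store independent binary memories. There each neuron faces a task of the above form, with both classes of size proportional to $N$ except with exponentially small probability. A union bound then gives (3) for all $N$ neurons simultaneously.

### Robustness forces excitation and inhibition to cancel

Balance can also be measured through the mean excitatory and inhibitory inputs and the imbalance index of [1]:
$$V_{\rm exc}=\sum_{i\in\rm exc}w_i\bar x_i,\qquad V_{\rm inh}=-\sum_{i\in\rm inh}w_i\bar x_i,\qquad \mathrm{IB}=\frac{V_{\rm exc}-V_{\rm inh}}{V_{\rm exc}+V_{\rm inh}} .$$
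A norm of order 1 does not by itself make these inputs large, because it might be carried by a few synapses. The next result excludes this for robust solutions.

**Theorem 2.** *Let $C$ be diagonal. Let the excitatory afferents share one fixed marginal distribution and the inhibitory afferents another, each with positive mean and finite variance. There is a constant $K$ such that, with high probability, every solution satisfies*
$$\kappa_{\rm out}\le\frac{K\,(V_{\rm exc}+V_{\rm inh})}{\sqrt N}\qquad\text{and}\qquad\kappa_{\rm out}\,|\mathrm{IB}|\le\frac K{\sqrt N}. \tag{5}$$

The proof (*Methods*) again adds (4) over selected pairs. Robustness of order 1 thus requires excitation and inhibition of order $\sqrt N$, with $\mathrm{IB}=O(1/\sqrt N)$. A purely excitatory neuron has $\mathrm{IB}=1$ and cannot be robust.

### Loads at which robust solutions exist

We now take the afferents to be independent and Gaussian, with $0<f<1$. Each population has a fixed positive mean and standard deviation. Write $\mathrm{CV}$ for the ratio of standard deviation to mean, and set $\phi=\mathrm{CV}_{\rm exc}/\mathrm{CV}_{\rm inh}$. For a standard Gaussian $g$, let $\psi(b)=\mathbb E(g-b)_+^2$, where $t_+=\max(t,0)$. Define
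$$D(B)=f\psi(B)+(1-f)\psi(-\phi B),\qquad L=\min_\Delta\big[p\psi(\Delta)+(1-p)\psi(-\Delta)\big].$$
The function $D$ is smooth, positive and strictly convex, and it diverges as $B\to\pm\infty$. Let $B_0$ be its minimizer, let $B_1=\min(B_0,0)$, and put
$$\alpha_{\rm b}=D(B_0)/L,\qquad\alpha_{\rm c}=D(B_1)/L .$$
These are the balanced capacity and the capacity predicted in [1].

**Theorem 3.** *For Gaussian inputs there are constants $c,K>0$ such that the following hold with high probability.*

- *(a) If $\alpha<\alpha_{\rm b}$, some solution has $\kappa_{\rm out}\ge c$.*
- *(b) If $\alpha>\alpha_{\rm b}$, every solution has $|w|\le K/\sqrt N$.*
- *(c) If $\alpha<\alpha_{\rm c}$, some solution has $|w|\le K/\sqrt N$ and $\kappa_{\rm out}\ge c/\sqrt N$.*
- *(d) If $\alpha>\alpha_{\rm c}$, there is no solution.*

The proof is in the *Supplementary Information*. Part (c) shows that the order $1/\sqrt N$ in Theorem 1 cannot be improved.

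The optimal excitatory fraction follows at once. We have $D'(0)=\psi'(0)\,[f-(1-f)\phi]$ with $\psi'(0)<0$, so $B_0$ has the sign of $f-f^\star$, where
$$f^\star=\frac{\mathrm{CV}_{\rm exc}}{\mathrm{CV}_{\rm exc}+\mathrm{CV}_{\rm inh}} .$$
Since $D(0)=1/2$, the balanced capacity is at most $1/(2L)$, with equality only at $f=f^\star$. The two capacities coincide for $f\le f^\star$. For $f\ge f^\star$ the capacity is $\alpha_{\rm c}=1/(2L)$, which equals 1 when $p=1/2$.

## Discussion

The model, the theorem and the capacity formulas are due to Rubin et al. [1]. They also explain the theorem heuristically: the margin $\kappa_{\rm out}/|w|$ should be at most of order 1. A proof must establish this for every weight vector, including those tuned to the sampled patterns.

One route is to compute the largest margin. Gardner [6] did so with replicas, and Clark and Sompolinsky [7] give a shorter cavity derivation. Rigorous treatments are due to Shcherbina and Tirozzi [8] and Stojnic [9], and Montanari et al. [10] prove universality for independent sub-Gaussian inputs. A second route bounds the margin by the largest singular value of the data matrix (see, for example, [11]). This calls for a random-matrix estimate and for assumptions beyond finite variance. The proof of Theorem 1 needs no free energy, Gaussian comparison, universality or spectral bound.

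Its ingredients are classical. Bounding a margin by a short signed sum of patterns is standard in learning theory [12], as is balancing the signs to remove the threshold (see also [13]). Keeping all the pairs would reproduce that argument, which bounds the margin in mean square. To obtain a fixed constant with probability tending to 1, one would then need a concentration estimate for the length of the sum. We avoid that step by combining a length cutoff with the rule $v^k\cdot s\le0$, which is the perceptron update condition analyzed by Block [3] and Novikoff [4]. Pairing makes the vectors symmetric, so all that remains is a binomial count.

The selection behind Theorem 2 is the partial-coloring argument of Beck [14] and Spencer [15]. Comparing two labelings through their signed sums goes back to Chow [16], and discrepancy methods are applied to related questions in boosting in [17]. Theorem 3 follows Stojnic's method [9] of applying Gordon's inequality [18] to both a problem and its dual. We adapt it to sign constraints and a fixed positive threshold.

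Theorem 1 establishes the theorem of [1] for all the input distributions considered there. Theorem 3 is proved only for Gaussian inputs. We do not treat the other replica predictions of [1], such as the distribution of synaptic weights.

## Methods

### The mean potential is close to threshold

Let $m_\pm$ be the average of the $n$ paired patterns of each class.

**Lemma.** *Under the assumptions of Theorem 2 there is a constant $K_0$ such that $|m_\pm-\bar x|\le K_0$ with high probability. On this event, any $w\in\mathbb R^N$ and $\vartheta\in\mathbb R$ with $y^\mu(w\cdot x^\mu-\vartheta)\ge0$ for all $\mu$ satisfy*
$$|w\cdot\bar x-\vartheta|\le K_0|w| . \tag{6}$$

**Proof.** Let $\xi^1,\dots,\xi^n$ be the paired patterns of one class, with $\bar x$ subtracted. Then
$$n^2|m_\pm-\bar x|^2=\sum_k|\xi^k|^2+\sum_{k\ne l}\xi^k\cdot\xi^l .$$
By the law of large numbers, $n^{-1}\sum_k(\xi_i^k)^2\to C_{ii}$ in $L^1$. The convergence is uniform in $i$ because there are only two marginal distributions. Hence the first sum is $nN(\sigma^2+o(1))$ in probability. The second has mean square $2n(n-1)\operatorname{tr}C^2=O(N^3)$, so it is $o(N^2)$ in probability. This proves the first claim. Equation (6) follows from $w\cdot m_-\le\vartheta\le w\cdot m_+$. ∎

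### Proof of Theorem 2

We look for many pairs whose sum is $O(\sqrt N)$ in every coordinate. By symmetry we may write $v^k=\epsilon_kd^k$, where the $\epsilon_k$ are independent fair signs, independent of the $d^k$.

For each sign vector $\epsilon$, put $S(\epsilon)=\sum_k\epsilon_kd^k$. Let $z(\epsilon)\in\mathbb Z^N$ be $S(\epsilon)/(t\sqrt N)$ with every coordinate rounded toward zero, where $t$ is a constant chosen below. For the actual signs, $S=n(m_+-m_-)$. The Lemma therefore gives, with high probability,
$$\|z\|_1\le|S|/t\le r,\qquad r=2K_0n/t .$$
For any $0<q<1$, the number of integer vectors with $\|z\|_1\le r$ is at most
$$q^{-r}\sum_{z\in\mathbb Z^N}q^{\|z\|_1}=q^{-r}\Big(\frac{1+q}{1-q}\Big)^N .$$
Fixing $q$ small and then $t$ large makes this at most $e^{n/16}$ for all large $N$.

Given the $d^k$, call a value of $z$ *narrow* if all the sign vectors that produce it lie in one Hamming ball of radius $n/4$. By (2), each narrow value has conditional probability at most $e^{-n/8}$. The narrow values with $\|z\|_1\le r$ thus have total probability at most $e^{-n/16}$.

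With high probability, then, $z(\epsilon)$ is not narrow. In that case some $\epsilon'$ with $z(\epsilon')=z(\epsilon)$ differs from $\epsilon$ on a set $A$ of more than $n/4$ indices. Every coordinate of
$$\sum_{k\in A}v^k=\tfrac12\big[S(\epsilon)-S(\epsilon')\big]$$
has magnitude at most $t\sqrt N$. Adding (4) over $A$ gives, for every solution,
$$\frac n2\,\kappa_{\rm out}\le t\sqrt N\,\|w\|_1\le t\sqrt N\;\frac{V_{\rm exc}+V_{\rm inh}}{\min_i\bar x_i}.$$
This is the first bound in (5). The second follows because (6), with $\vartheta=1$, gives $|V_{\rm exc}-V_{\rm inh}|=|w\cdot\bar x|\le1+K_0\Gamma$. ∎

## Supplementary Information: Proof of Theorem 3

### 1. Tools and notation

For a nonempty compact set $X$ of unit vectors, let $\omega(X)=\mathbb E\max_{u\in X}g\cdot u$, where $g$ is a standard Gaussian vector. We use three standard facts.

- **Concentration** [19]. A 1-Lipschitz function of independent standard Gaussians has variance at most 1. This applies to the maximum above and to the min–max below.
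- **Gordon's inequality** [18]. For two such sets $X,Y$ and a matrix $G$ of independent standard Gaussians,
$$\mathbb E\min_{u\in X}\max_{v\in Y}u\cdot Gv\ge\omega(Y)-\omega(X).$$
- **The minimax theorem.** For a bilinear function on a product of nonempty compact convex sets in Euclidean spaces, the minimum and maximum may be exchanged.

Let $s_i=1$ and $a_i=1$ for excitatory afferents, and $s_i=-1$ and $a_i=-\phi$ for inhibitory ones. Write $\sigma_i$ for the standard deviation of afferent $i$, and $\sigma_0=\min_i\sigma_i$. Set
$$u_i=s_i\sigma_iw_i,\qquad G_{\mu i}=y^\mu s_i(x_i^\mu-\bar x_i)/\sigma_i .$$
The sign constraints become $u\ge0$, and $G$ has independent standard Gaussian entries. Moreover,
$$w\cdot\bar x=\frac{a\cdot u}{\mathrm{CV}_{\rm exc}},\qquad \lambda\cdot Gu=\sum_\mu\lambda_\mu y^\mu(w\cdot x^\mu-1)\quad\text{whenever }\lambda\cdot y=0. \tag{S.1}$$
Let $\Lambda=\{\lambda\in\mathbb R^P:\lambda\ge0,\ |\lambda|=1,\ \lambda\cdot y=0\}$ and $R(B)=\sqrt{D(B)}$. Limits of random quantities below are in probability.

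### 2. Two Gaussian computations

Let $g\in\mathbb R^N$ be standard Gaussian, and put $r_B=(g-Ba)_+$ and $\hat r_B=r_B/|r_B|$. We have $\psi'(b)=-2\mathbb E(g_1-b)_+$ and $g\cdot r_B=|r_B|^2+Ba\cdot r_B$. The law of large numbers therefore gives
$$\frac{|r_B|}{\sqrt N}\to R(B),\qquad\frac{a\cdot\hat r_B}{\sqrt N}\to-R'(B),\qquad\frac{g\cdot\hat r_B}{\sqrt N}\to R(B)-BR'(B). \tag{S.2}$$

Next let $h\in\mathbb R^P$ be standard Gaussian, let $\Delta$ attain the minimum defining $L$, and put $\ell=(h-\Delta y)_+$. Then $|\ell|^2/P\to L$. For $\lambda\in\Lambda$,
$$h\cdot\lambda=(h-\Delta y)\cdot\lambda\le|\ell| .$$
Stationarity in $\Delta$ says that the sums of $\ell_\mu/P$ over the two classes have the same positive limit. Rescaling the 'plus' coordinates of $\ell$ by a factor $1+o(1)$ and normalizing thus produces an element of $\Lambda$. Since $h\cdot\ell=|\ell|^2+\Delta\,y\cdot\ell=PL+o(N)$, this element attains the upper bound to within $o(\sqrt N)$. By concentration,
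$$\omega(\Lambda)/\sqrt N\to\sqrt{\alpha L}. \tag{S.3}$$

### 3. Loads above the capacities

Fix $B$ with $R(B)<\sqrt{\alpha L}$, and let $2\eta$ be the difference. Consider
$$X=\{u\ge0:\ |u|=1,\ Ba\cdot u\le\eta\sqrt N\}.$$
On $X$ we have $g\cdot u\le|r_B|+\eta\sqrt N$. If $X$ is nonempty, (S.2) and (S.3) give $\omega(\Lambda)-\omega(X)\ge(\eta-o(1))\sqrt N$. Gordon's inequality for $-G^{\mathsf T}$ and concentration then show that, with high probability, every $u\in X$ has $\lambda\cdot Gu<0$ for some $\lambda\in\Lambda$.

By (S.1), a solution has $\lambda\cdot Gu\ge0$ throughout $\Lambda$. It also has $u\ne0$. Hence $u/|u|\notin X$, which means $Ba\cdot u>\eta\sqrt N|u|$. Using (S.1) and (6), every solution satisfies
$$\Big(\frac{\eta\sigma_0}{\mathrm{CV}_{\rm exc}}\sqrt N-K_0|B|\Big)\,|w|<B .$$
If $\alpha>\alpha_{\rm b}$ we may take $B=B_0$, which proves (b). If $\alpha>\alpha_{\rm c}$ we may take $B=B_1\le0$. The inequality is then impossible for large $N$, which proves (d).

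### 4. Loads below the capacities

Let $\gamma(w)$ be the lowest 'plus' potential minus the highest 'minus' potential, and let $\vartheta(w)$ be their midpoint. The function $\gamma$ is concave and $\vartheta$ is continuous. If $w$ obeys the sign constraints, $\gamma(w)>0$ and $\vartheta(w)\ge|w|/\Gamma$, then
$$w/\vartheta(w)\ \text{ is a solution with }\ \kappa_{\rm out}=\frac{\gamma(w)}{2\vartheta(w)}. \tag{S.4}$$

Fix $B\ne B_0$ such that
$$R(B)-BR'(B)>\sqrt{\alpha L}. \tag{S.5}$$
The number $\tau=-R'(B)$ is nonzero and has the sign of $B_0-B$. Consider
$$Y=\{u\ge0:\ |u|=1,\ |a\cdot u/\sqrt N-\tau|\le|\tau|/2\}.$$
By (S.2), $\hat r_B\in Y$ with high probability, so concentration gives $\omega(Y)\ge\sqrt N\,[R(B)-BR'(B)-o(1)]$. By Gordon's inequality, (S.3) and concentration, there is a constant $c_1>0$ such that, with high probability,
$$\min_{\lambda\in\Lambda}\max_{u\in Y}\lambda\cdot Gu\ge c_1\sqrt P .$$

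Let $\Pi$ be the convex set of vectors $\lambda\ge0$ that sum to 1 on each class. Each has $\lambda/|\lambda|\in\Lambda$ and $|\lambda|\ge2/\sqrt P$. The minimax theorem therefore supplies a point $u$ in the convex hull of $Y$ whose weight vector satisfies
$$\gamma(w)=\min_{\lambda\in\Pi}\lambda\cdot Gu\ge2c_1 .$$
This $w$ obeys the sign constraints and has $|w|\le1/\sigma_0$. By (6) and (S.1), $\vartheta(w)=a\cdot u/\mathrm{CV}_{\rm exc}+O(1)$. Thus $\vartheta(w)$ has the sign of $B_0-B$, and its magnitude lies between two positive multiples of $\sqrt N$.

Suppose $\alpha<\alpha_{\rm c}$. Since $B_1R'(B_1)=0$, condition (S.5) holds for $B$ slightly below $B_1\le B_0$. The resulting $\vartheta(w)$ is positive and of order $\sqrt N$, so (S.4) proves (c).

Suppose $\alpha<\alpha_{\rm b}$. Then (S.5) holds for $B$ close to $B_0$ on either side. This gives two weight vectors whose midpoints have opposite signs and magnitude of order $\sqrt N$. Along the segment joining them, the sign constraints hold, $\gamma\ge2c_1$ and $|w|\le1/\sigma_0$. By continuity, some point of the segment has $\vartheta=1/(\sigma_0\Gamma)$. There (S.4) yields a solution with $\kappa_{\rm out}\ge c_1\sigma_0\Gamma$, which proves (a). ∎
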